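\documentclass[a4paper,12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calc}{\mathcal{C}}
\newcommand{\cali}{\mathcal{I}}
\newcommand{\calp}{\mathcal{P}}
\newcommand{\cals}{\mathcal{S}}
\newcommand{\calt}{\mathcal{T}}
\newcommand{\SP}{\mathit{SP}}
\newcommand{\SQP}{\mathit{SQP}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}
\newcommand{\proof}{\noindent{\em Proof. }}
\newcommand{\QED}{\hfill$\square$\par\medskip}

\title{Stationary Point Sets:\\
A Short Proof of the Universality\\
of Convex Quadratic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

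\begin{abstract}
G\"unzel proved that the stationary point set of a generic parametric
optimization problem is locally isomorphic, as a stratified space, to that of a
convex quadratic problem of the same size. We give a short proof of this theorem
in its full generality.

The quadratic problem is found by a linear change of coordinates, and the
isomorphism comes from the flow of one continuous vector field.
Thom's Isotopy Lemma, tubular neighborhoods and the theory of non-degenerate
critical points are not needed.
\end{abstract}

\section{Introduction}

The subject of this note is the following family of optimization problems,
depending on $y\in\R^p$:
\begin{align*}
\calp(y)\quad&\mbox{minimize }f(x,y)\ \mbox{ s.t. }\ x\in M(y),\\
M(y):={}&\{x\in\R^n\mid g_i(x,y)\le 0,\ i=1\dots m_\le,\ \ h_j(x,y)=0,\ j=1\dots m_=\}.
\end{align*}
The data $(f,g,h)$ are smooth on $\R^{n+p}$, where smooth always means $C^\infty$.
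With $m:=(m_\le,m_=)$, the triple $(n,m,p)$ is the {\em size} of the problem.
The {\em stationary point set} $\SP(f,g,h)$ consists of the pairs $(x,y)$ for
which $x$ is a stationary (Karush--Kuhn--Tucker) point of $\calp(y)$.

G\"unzel \cite{Gue} showed that, generically, this set looks locally like the
stationary point set of a convex quadratic problem. Our aim is a simpler proof.
The precise statement involves four notions, all taken from \cite{Gue}.

The first is the combinatorial code of a feasible point $x\in M(y)$.
Put $g_0:=f$, $g_{m_\le+j}:=h_j$ and $r:=m_\le+m_=$, and let
$I_0\subset\{1\dots m_\le\}$ be the set of inequalities active at $(x,y)$.
A {\em multiplier} is a nonzero vector $(\mu_0,\dots,\mu_r)$ with
\begin{equation}\label{eq:mult}
\sum_{k=0}^r\mu_k\nabla_xg_k(x,y)=0,\qquad
\mu_0,\dots,\mu_{m_\le}\ge0,\qquad
\mu_i=0\ \mbox{ for }i\in\{1\dots m_\le\}\setminus I_0 .
\end{equation}
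Let $\cali$ be the family of inclusion-minimal supports of multipliers.
The pair $(I_0,\cali)$ is the {\em combinatorial code}.
(In \cite{Gue} the objective function has the index $m_\le+1$, and a support is
written as a pair of index sets.)
The point is stationary if and only if some member of $\cali$ contains $0$.
The Mangasarian--Fromovitz constraint qualification (MFCQ) fails if and only if
some member of $\cali$ omits $0$.

The second is the Whitney $C^k$ topology on the data. A basic neighborhood is
obtained by bounding all partial derivatives of order at most $k$ of a
perturbation, pointwise, by a positive continuous function. These topologies
together generate the Whitney $C^\infty$ topology.

The third is the class of models. A {\em special quadratic problem} $\SQP$ has
the objective function $\|x-c\|_2^2$, with $c\in\R^n$ independent of $y$, and
smooth constraint functions of the form $a_k(y)^\top x+\alpha_k(y)$, $k=1\dots r$.

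The last is the equivalence relation. By a {\em stratification} of a subset of
Euclidean space we mean a locally finite partition into smooth embedded
sub-manifolds, the {\em strata}. We write $A_a\sim B_b$ if there are
stratifications of $A$ and $B$, open neighborhoods $U$ of $a$ and $U'$ of $b$, and
a homeomorphism $\varphi:A\cap U\to B\cap U'$ with $\varphi(a)=b$ that maps the
part in $U$ of each stratum diffeomorphically onto the part in $U'$ of a stratum.
Such a $\varphi$ is a {\em local stratified isomorphism}.

\begin{theorem}[Universality Theorem, {\cite[Theorem 1]{Gue}}]\label{th:main}
Fix a size $(n,m,p)$. There is a $C^\infty$-dense and $C^2$-open set
$\calc\subset C^\infty(\R^{n+p},\R^{1+r})$ with the following property.
Whenever $(f,g,h)\in\calc$ and $(\bar x,\bar y)\in\SP(f,g,h)$, some special
quadratic problem $\SQP$ of size $(n,m,p)$ satisfies
\[
\SP(f,g,h)_{(\bar x,\bar y)}\sim\SP(\SQP)_{(0,0)},
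\]
by means of a local stratified isomorphism that preserves the combinatorial code.
\end{theorem}

The proof in \cite{Gue}, the only earlier one known to us, has two halves.
The first half writes a transversal preimage of a Whitney stratified set locally
as a cylinder over a fiber, and shows that this fiber is independent of all
choices \cite[Corollaries 6 and 7, Lemma 10]{Gue}. It rests on Thom's Isotopy
Lemma and on an extension theorem for tubular neighborhoods, both quoted from
\cite{GWPL}. The second half sets up a universal quadratic family and adjusts its
number of parameters in three cases, the essential one using the sensitivity
theory of non-degenerate critical points \cite[Lemma 12]{Gue}.

We keep G\"unzel's framework: the jet space is stratified according to the code,
$\calc$ is defined by transversality, and the coefficients of $\SQP$ are read off
from jets. In place of the second half we observe that, after a linear change of
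the variables $(x,y)$, the given jet extension and that of a special quadratic
problem agree to first order modulo the tangent space of a stratum. The first half
is then unnecessary. We join the two jet extensions by a segment and solve an
ordinary differential equation.

No isotopy theorem is quoted. Beyond calculus and ordinary differential equations
we use the Tarski--Seidenberg principle, the Jet Transversality Theorem, and the
existence of regular stratifications of semi-algebraic sets. All three also enter
the proof in \cite{Gue}, except that we take regularity in the stronger sense of
Verdier \cite{Ver} instead of that of Whitney.

\section{Preliminaries (from differential topology)}\label{sec:pre}

This section contains two lemmas. Lemma \ref{lem:field} produces vector fields
tangent to all strata, and Lemma \ref{lem:flow} uses them to compare two mappings.

The ideas are classical. Rugose vector fields, their extension and their
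integration are due to Verdier \cite[Section 4]{Ver}, cf.\ also \cite{BT}.
Lemma \ref{lem:flow} follows the homotopy method, cf.\ \cite{Mos} and, for
preimages of a singular set, \cite{Dam}. For the topological comparison of
transversals see also \cite{Tro}. We give complete proofs. They are short because
we stratify the whole space, so that our vector fields are continuous fields on
open subsets of Euclidean space.

In a stratified set, $T_z$ denotes the tangent space at $z$ of the stratum through
$z$. A stratification $\cals$ of $\R^d$ is {\em Verdier regular} if every point of
every stratum $X$ has a neighborhood $W$ and a constant $C$ such that
\begin{equation}\label{eq:w}
\dist(e,T_{z'})\le C\,\|e\|\,\|z'-z\|
\qquad\mbox{for all } z\in X\cap W,\ z'\in W,\ e\in T_z .
\end{equation}
This is condition (w) of \cite{Ver}. (It is usually stated for $z'$ in one stratum
$Y\ne X$ at a time. That is equivalent, since $\cals$ is locally finite and since
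for $z'\in X$ the estimate follows from the smoothness of $X$.)

\begin{theorem}[cf.\ {\cite[Th\'eor\`eme 2.2]{Ver}}]\label{th:strat}
Every finite partition of $\R^d$ into semi-algebraic sets can be refined to a
Verdier regular stratification.
\end{theorem}

A smooth mapping $F$ into $\R^d$ is {\em transversal} to $\cals$ if
$\im DF(\xi)+T_{F(\xi)}=\R^d$ at every point $\xi$ of its domain. In that case the
nonempty sets $F^{-1}(X)$, $X\in\cals$, stratify the domain, and their tangent
spaces are $DF(\xi)^{-1}(T_{F(\xi)})$.

\begin{definition}[cf.\ \cite{Ver}]
A mapping $u$ from a stratified open set to $\R^k$ is {\em rugose} if it is smooth
on each stratum and every point of every stratum $X$ has a neighborhood $W$ and a
constant $C$ such that
\begin{equation}\label{eq:rug}
\|u(z')-u(z)\|\le C\,\|z'-z\|\qquad\mbox{for all } z\in X\cap W,\ z'\in W .
\end{equation}
A {\em rugose field} is a rugose mapping with $u(z)\in T_z$ for all $z$.
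\end{definition}

Rugosity is a local property and implies continuity. As smooth mappings are
locally Lipschitz, they are rugose, and so is any smooth function of finitely many
rugose mappings. For the same reason, if $u$ is rugose and $F$ is transversal,
then $u\circ F$ is rugose for the stratification by preimages.

For the rest of this section, $\cals$ is a Verdier regular stratification of $\R^d$.

\begin{lemma}\label{lem:field}
For any $\bar z\in\R^d$ and $e\in T_{\bar z}$ there is a rugose field $u$ near
$\bar z$ with $u(\bar z)=e$.
\end{lemma}
\proof
We use induction on the number $\nu(\bar z)$ of strata whose closure contains
$\bar z$. Let $X$ be the stratum through $\bar z$. Take a smooth vector field $v$
near $\bar z$ with $v(\bar z)=e$ that is tangent to $X$ along $X$, for instance a
constant field in a sub-manifold chart. Choose an open neighborhood $W$ of
$\bar z$ so small that (\ref{eq:w}) holds, $v$ is bounded and Lipschitz on $W$,
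$X\cap W$ is closed in $W$, and every stratum meeting $W$ has $\bar z$ in its
closure. Then $\nu<\nu(\bar z)$ on the open set $W\setminus X$.
If $\nu(\bar z)=1$, this set is empty and $u:=v$ will do.

In general, put $\delta(z'):=\dist(z',X\cap W)$, which is positive on
$W\setminus X$. By (\ref{eq:w}) there is $C_1>0$ such that for all $z\in X\cap W$
and $z'\in W$
\[
\dist(v(z'),T_{z'})\le\|v(z')-v(z)\|+\dist(v(z),T_{z'})\le C_1\|z'-z\| .
\]
Hence, for each $z'\in W\setminus X$, some vector of $T_{z'}$ lies within
$C_1\delta(z')$ of $v(z')$. By induction it extends to a rugose field $u$ near
$z'$, and by continuity
\begin{equation}\label{eq:close}
\|u-v\|\le 2C_1\delta
\end{equation}
on a neighborhood of $z'$ in $W\setminus X$. Tangency and (\ref{eq:close}) are
preserved under convex combinations. A smooth partition of unity therefore yields
a rugose field $u$ on all of $W\setminus X$ satisfying (\ref{eq:close}).
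Put $u:=v$ on $X\cap W$. For $z\in X\cap W$ and $z'\in W$ we obtain
\[
\|u(z')-u(z)\|\le 2C_1\delta(z')+\|v(z')-v(z)\|\le 3C_1\|z'-z\| ,
\]
so $u$ is rugose at the points of $X\cap W$, too.
\QED

Applying the lemma to a spanning set of $T_{\bar z}$ and taking the resulting
fields as columns, we get a rugose matrix function $V$ near $\bar z$ with
\begin{equation}\label{eq:V}
\im V(z)\subset T_z\ \mbox{ for all }z,\qquad \im V(\bar z)=T_{\bar z}.
\end{equation}

\begin{corollary}\label{cor:open}
For any $N$, the set
$\calt:=\{(z,\Lambda)\in\R^d\times\R^{d\times N}\mid \im\Lambda+T_z=\R^d\}$ is open.
\end{corollary}
\proof
Let $(\bar z,\bar\Lambda)\in\calt$. The matrix $(\Lambda\,|\,V(z))$ is surjective
at $(\bar z,\bar\Lambda)$, hence at all nearby pairs. By (\ref{eq:V}) these pairs
belong to $\calt$.
\QED

\begin{lemma}\label{lem:flow}
Let $F_0,F_1:\R^N\to\R^d$ be smooth with $F_0(0)=F_1(0)=\bar z$, and suppose that
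\[
\im DF_0(0)+T_{\bar z}=\R^d,\qquad \im\bigl(DF_1(0)-DF_0(0)\bigr)\subset T_{\bar z}.
\]
Then there are open neighborhoods $U_0$, $U_1$ of $0$, on which $F_0$ and $F_1$,
respectively, are transversal to $\cals$, and a homeomorphism $\psi:U_0\to U_1$
with $\psi(0)=0$ that maps $U_0\cap F_0^{-1}(X)$ diffeomorphically onto
$U_1\cap F_1^{-1}(X)$ for every $X\in\cals$.
\end{lemma}
\proof
With $V$ from (\ref{eq:V}), put
\[
H(t,\xi):=(1-t)F_0(\xi)+tF_1(\xi),\qquad B:=(D_\xi H\,|\,V\circ H).
\]
Let $\Omega\subset\R\times\R^N$ be the open set on which $B$ is defined and
surjective. By assumption it contains $\R\times\{0\}$. On $\Omega$ we have
$\im D_\xi H+T_H=\R^d$, so $H$ and all the mappings $H(t,\cdot)$ are transversal to
$\cals$ there. We stratify $\Omega$ by the preimages of the strata under $H$.
Then $B$ is rugose, and so is
\[
\binom{w}{\kappa}:=-B^\top(BB^\top)^{-1}\,\partial_tH ,
\]
where $w$ collects the first $N$ components. Multiplying by $B$ gives
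\[
\partial_tH+D_\xi H\cdot w=-(V\circ H)\,\kappa\in T_H .
\]
Thus $\eta:=(1,w)$ is a rugose field on $\Omega$. Since $\partial_tH(t,0)=0$, we
have $w(t,0)=0$, and $t\mapsto(t,0)$ is an integral curve of $\eta$.

On each stratum $\eta$ is a smooth tangent field. So every point of $\Omega$ is the
initial point of an integral curve $\gamma$ inside its stratum. If $\tilde\gamma$ is
any integral curve with the same initial point, (\ref{eq:rug}) gives
$\|\frac{d}{ds}(\tilde\gamma-\gamma)\|\le C\|\tilde\gamma-\gamma\|$ for small $|s|$,
and there $\tilde\gamma=\gamma$ by Gronwall's inequality. Consequently integral
curves are unique, and the stratum is locally constant, hence constant, along each
of them. A continuous vector field with unique integral curves has a continuous
flow $\Phi$ with open domain \cite[Chapter V, Theorem 2.1]{Har}.

Let $U_0$ and $U_1$ be the sets of all $\xi$ for which $\Phi_1(0,\xi)$ and
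$\Phi_{-1}(1,\xi)$, respectively, are defined. They are open and contain $0$.
The equation $\Phi_1(0,\xi)=(1,\psi(\xi))$ defines a homeomorphism
$\psi:U_0\to U_1$ fixing $0$, with inverse given by $\Phi_{-1}$. As $\Phi$ preserves
the strata, $\psi$ maps the manifold $U_0\cap F_0^{-1}(X)$ onto
$U_1\cap F_1^{-1}(X)$. This restriction and its inverse are smooth, because on
$\Omega\cap H^{-1}(X)$ the flow is that of a smooth vector field.
\QED

\section{Proof of the Universality Theorem}\label{sec:proof}

We first define $\calc$ by means of a jet extension that determines the
combinatorial code. Then we construct a special quadratic problem whose jet
extension can be compared with the given one by Lemma \ref{lem:flow}.

As in \cite{Gue}, the (reduced) {\em jet extension} of the data $(f,g,h)$ is
\[
F:=\bigl(\nabla_xf,\ (\nabla_xg_k,\,g_k)_{k=1\dots r}\bigr):\ \R^{n+p}\to\R^d,
\qquad d:=n+r(n+1).
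\]
Points of $\R^d$ are called {\em jets} and are written as
$z=(a_0,(a_k,\alpha_k)_{k=1\dots r})$. Feasibility, the code and stationarity are
defined for jets by substituting $a_k$ for $\nabla_xg_k$ and $\alpha_k$ for $g_k$.
Thus $(x,y)$ is feasible if and only if $F(x,y)$ is, and then both have the same code.

Partition $\R^d$ into the set of infeasible jets and, for each code, the set of
feasible jets with that code. By (\ref{eq:mult}) these finitely many sets are
described by first-order formulas in polynomial equations and inequalities.
So they are semi-algebraic by the Tarski--Seidenberg principle
\cite[Proposition 2.2.4]{BCR}. Fix a Verdier regular refinement $\cals$ according to
Theorem \ref{th:strat}, and put
\[
\calc:=\{(f,g,h)\mid F\mbox{ is transversal to }\cals\}.
\]

The Jet Transversality Theorem, together with the Baire property of the Whitney
$C^\infty$ topology, says that the mappings whose $1$-jet extension is transversal to
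countably many given sub-manifolds are $C^\infty$-dense
\cite[Chapter II, Theorem 4.9 and Proposition 3.3]{GG}. Now $F$ is the full $1$-jet
extension followed by a coordinate projection. Taking as sub-manifolds the preimages
of the strata under this projection, we see that $\calc$ is $C^\infty$-dense.

The data belong to $\calc$ if and only if $(F,DF)$ takes its values in the open set
$\calt$ of Corollary \ref{cor:open}. In that case the distance from $(F,DF)$ to the
complement of $\calt$, truncated at $1$, is a positive continuous function on
$\R^{n+p}$. As the entries of $(F,DF)$ are partial derivatives of the data of order
at most two, $\calc$ is $C^2$-open.

Now let $(f,g,h)\in\calc$ and $(\bar x,\bar y)\in\SP(f,g,h)$. Write
$\bar z:=F(\bar x,\bar y)=(\bar a_0,(\bar a_k,\bar\alpha_k)_k)$, and define the linear
mapping $E:\R^n\to\R^d$ by
\[
Ex:=\bigl(2x,\ (0,\ \bar a_k^\top x)_{k=1\dots r}\bigr).
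\]
For any special quadratic problem whose jet at some point is $\bar z$, the derivative
of the jet extension with respect to $x$ at that point is $E$. The next lemma is the
only place where stationarity matters. It is an infinitesimal substitute for
\cite[Lemma 12]{Gue}.

\begin{lemma}\label{lem:E}
If $Ex\in T_{\bar z}$, then $x=0$.
\end{lemma}
\proof
Let $Z$ be the stratum through $\bar z$. Choose $K\subset\{1\dots r\}$ with
$\{0\}\cup K\in\cali(\bar z)$. All jets in $Z$ are feasible and have the same code.
Hence each of them has a multiplier with the minimal support $\{0\}\cup K$, and after
normalizing $\mu_0=1$ we have
\begin{equation}\label{eq:Z}
\alpha_k=0\quad(k\in K),\qquad a_0=-\sum_{k\in K}\mu_ka_k\qquad\mbox{on }Z.
\end{equation}
The vectors $a_k$, $k\in K$, are linearly independent. Otherwise we could move
$(\mu_k)_{k\in K}$ along a linear dependence until the first entry vanishes, and would
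obtain a multiplier of smaller support. So the $\mu_k$ are uniquely determined, and by
Cramer's rule they are smooth functions on $Z$.

Differentiate (\ref{eq:Z}) at $\bar z$ along the tangent vector $Ex$. Its
$a_k$-components vanish for $k\ge1$, so we get
\[
\bar a_k^\top x=0\quad(k\in K),\qquad 2x=-\sum_{k\in K}\dot\mu_k\bar a_k .
\]
Therefore $2x^\top x=0$.
\QED

Put $\Lambda:=DF(\bar x,\bar y)$, and let $\equiv$ denote congruence modulo
$T_{\bar z}$. By transversality, $\im\Lambda+T_{\bar z}=\R^d$. So there is a linear
mapping $L_1:\R^n\to\R^{n+p}$ with $\Lambda L_1x\equiv Ex$ for all $x$.
By Lemma \ref{lem:E} it is injective, and we can complete it to an invertible matrix
$(L_1\,|\,L_2)$. Let $\sigma:\R^p\to\R^n$ be one half of the $a_0$-component of
$\Lambda L_2$, and define
\[
P:=\Lambda L_2-E\sigma,\qquad L(x,y):=L_1(x-\sigma y)+L_2y .
\]
Then the $a_0$-component of $P$ is zero, $L$ is an automorphism of $\R^{n+p}$, and
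\begin{equation}\label{eq:lin}
\Lambda L(x,y)\equiv Ex+Py .
\end{equation}

Write $\bar z+Py=\bigl(\bar a_0,(a_k(y),\alpha_k(y))_k\bigr)$. Let $\SQP$ be the special
quadratic problem of size $(n,m,p)$ with objective function
$\|x+\frac12\bar a_0\|_2^2$ and constraint functions $a_k(y)^\top x+\alpha_k(y)$.
Its jet extension is
\[
F_1(x,y)=\Bigl(\bar a_0+2x,\ \bigl(a_k(y),\ a_k(y)^\top x+\alpha_k(y)\bigr)_{k=1\dots r}\Bigr),
\]
so that $F_1(0)=\bar z$ and $DF_1(0)(x,y)=Ex+Py$. By (\ref{eq:lin}),
Lemma \ref{lem:flow} applies to $F_0(\xi):=F((\bar x,\bar y)+L\xi)$ and $F_1$.
With $\psi$ from that lemma, put
\[
\varphi\bigl((\bar x,\bar y)+L\xi\bigr):=\psi(\xi).
\]
This is a homeomorphism from an open neighborhood $U$ of $(\bar x,\bar y)$ onto an open
neighborhood $U'$ of $\varphi(\bar x,\bar y)=(0,0)$. For every $X\in\cals$ it maps
$U\cap F^{-1}(X)$ diffeomorphically onto $U'\cap F_1^{-1}(X)$. In particular it
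preserves feasibility and the combinatorial code, and it maps $\SP(f,g,h)\cap U$ onto
$\SP(\SQP)\cap U'$.

It remains to name the stratifications. Let $X$ run through the strata consisting of
stationary jets. The sets $F^{-1}(X)$ stratify $\SP(f,g,h)$, and the sets
$U'\cap F_1^{-1}(X)$ stratify $\SP(\SQP)\cap U'$. After shrinking $U$ and $U'$ we may
assume that $U'$ is a ball. Since $F_1$ is polynomial, $\SP(\SQP)\setminus U'$ is then
semi-algebraic. Adding any stratification of it (Theorem \ref{th:strat}), we obtain one
of all of $\SP(\SQP)$. For these stratifications, $\varphi$ restricts to the required
local stratified isomorphism, and Theorem \ref{th:main} is proved.
\QED

\section{Final Remarks}

The change of coordinates $L$ mixes state variables and parameters. The simplest
unstable situation shows why it has to.

\begin{example}
Let $n=p=1$, $r=0$, $f(x,y):=\frac13x^3-xy$ and $(\bar x,\bar y):=(0,0)$.
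Then $F(x,y)=x^2-y$ and $T_{\bar z}=\{0\}$. We may take $L(x,y)=(y,-2x)$, which gives
$F_0=2x+y^2$ and $F_1=2x$. The model $\SQP$ is the minimization of $x^2$.
The parabola $y=x^2$, which is not a graph over the parameter axis, is carried to the
line $x=0$, which is one.
\end{example}

\begin{remark}[The isomorphism is ambient]
The coefficients of our $\SQP$ are affine in $y$ and are computed from $F(\bar x,\bar y)$,
$DF(\bar x,\bar y)$ and $T_{\bar z}$ alone. Moreover, $\varphi$ is defined on a full
neighborhood in $\R^{n+p}$. So the same homeomorphism also identifies, locally, the sets
of feasible pairs $(x,y)$, the violation sets of MFCQ and the closures of the stationary
point sets of the two problems.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BCR}
J.~Bochnak, M.~Coste, M.-F.~Roy,
{\em Real Algebraic Geometry},
Springer, Berlin, 1998.

\bibitem{BT}
H.~Brodersen, D.~Trotman,
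Whitney (b)-regularity is weaker than Kuo's ratio test for real algebraic stratifications,
{\em Math. Scand.} 45 (1979), 27--34.

\bibitem{Dam}
J.~Damon,
Deformations of sections of singularities and Gorenstein surface singularities,
{\em Amer. J. Math.} 109 (1987), 695--721.

\bibitem{GWPL}
C.~G.~Gibson, K.~Wirthm\"uller, A.~A.~du Plessis, E.~J.~N.~Looijenga,
{\em Topological Stability of Smooth Mappings},
Lecture Notes in Math. 552, Springer, Berlin, 1976.

\bibitem{GG}
M.~Golubitsky, V.~Guillemin,
{\em Stable Mappings and Their Singularities},
Springer, New York, 1973.

\bibitem{Gue}
H.~G\"unzel,
Stationary point sets: convex quadratic optimization is universal in nonlinear optimization,
arXiv:1210.6817 (2012). Statement numbers refer to the version dated August 5, 2013.

\bibitem{Har}
P.~Hartman,
{\em Ordinary Differential Equations},
2nd ed., SIAM, Philadelphia, 2002.

\bibitem{Mos}
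J.~Moser,
On the volume elements on a manifold,
{\em Trans. Amer. Math. Soc.} 120 (1965), 286--294.

\bibitem{Tro}
D.~J.~A.~Trotman,
Transverse transversals and homeomorphic transversals,
{\em Topology} 24 (1985), 25--39.

\bibitem{Ver}
J.-L.~Verdier,
Stratifications de Whitney et th\'eor\`eme de Bertini--Sard,
{\em Invent. Math.} 36 (1976), 295--312.

\end{thebibliography}

\end{document}
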